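# Phase Transitions in Frequency Agile Radar under Doppler-Spread Clutter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phase transition curves of Gaussian matrices have been proposed for predicting the number $n$ of pulses needed by a frequency agile radar (FAR). With many carriers $M$ and $K$ occupied Doppler bins, they give $n\approx 2MK$. We show that they are too optimistic when the occupied bins are adjacent, as they are for clutter. We consider independent uniform hopping with $K\to\infty$, $\log M=o(K)$ and $n$ proportional to $MK$. In the narrowband model, we find the exact polynomial order of the smallest singular value of the clutter columns. This yields a closed-form curve separating bounded from polynomially growing noise gain. When each carrier occupies a vanishing fraction of the pulse slots, the curve is
$$n=\frac{\pi}{4-\pi}MK\approx3.66\,MK.$$
Below the curve, both standard and block sparse recovery fail on noiseless clutter with random phases. If $M=K^{o(1)}$, this failure holds for every bandwidth. In the narrowband model, suitably weighted versions of both programs attain the curve. For the unweighted programs it is a lower bound.

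## I. Introduction

A frequency agile radar (FAR) draws a new carrier at random for every pulse, and its range-Doppler scene can be reconstructed by compressed sensing. Coherence-based guarantees were given in [2] for standard sparse recovery and in [3] for block sparse recovery. Both assume the narrowband model.

Li, Huang, Xu, Liu and Eldar [1] proposed much sharper conditions. Building on [4], they computed phase transition curves for Gaussian matrices and found that these match simulations of FAR. Their curves depend on the number of Doppler bins occupied by targets or clutter, but not on the positions of those bins. Recent results on sampled Fourier matrices also point toward Gaussian-like behavior [5], [6]. The classical exception is the Dirac comb [5], [7], which requires a special arithmetic arrangement of the support.

In this paper we study an arrangement that is ordinary in radar: a band of adjacent Doppler bins. Each carrier then samples a band-limited signal at random times, and the relevant matrices are random Vandermonde matrices. Their spectral moments are known [8], and square ones are very badly conditioned [9]. Random sampling of fixed density is not uniformly stable [10], and large noise gains of band-limited interpolation have been observed in analog coding [11]. The closest work is by Nordio, Chiasserini and Viterbo [12]. They reported from simulations that the least-squares error diverges when the ratio of unknowns to samples exceeds about $0.35$. To our knowledge, the critical ratio has not been determined.

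Our contributions are as follows. They concern independent uniform codes and the asymptotic regime (2) below.

- In the narrowband model, we determine the exponent of the smallest singular value and the exact threshold for bounded noise gain. For random Vandermonde matrices, the critical ratio is $4/\pi-1\approx0.273$.
- We prove that both programs of [1] fail beyond this threshold on clutter with random phases. This holds in the narrowband model, and for any bandwidth when $M=K^{o(1)}$. With the carrier parameters simulated in [1] and long pulse trains, both Gaussian curves are violated.
- We show that this lower bound is exact for weighted versions of the programs, in the narrowband model with clutter only.

The proofs use discrete Fekete points, in the spirit of Rakhmanov's constrained potential theory [13]. They also use an inequality for Green functions that is related to Baernstein's symmetrization results [14], although it has a different normalization.

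Section II gives the model and Section III the preliminaries. Section IV treats the noise gain, Section V treats sparse recovery, and Section VI concludes. Proofs are in the appendices.

We write $j=\sqrt{-1}$, $e(x)=e^{2\pi jx}$, and $(\cdot)^H$ for the conjugate transpose. Constants $C$ may change from line to line and depend only on fixed parameters. "With high probability" (w.h.p.) means with probability tending to one.

## II. FAR Signal Model

### A. Radar Model

We use the model of [1]. Slot $t\in\{0,\dots,N-1\}$ has carrier $f_0+c_t\Delta f$, where the $c_t$ are independent and uniform on $\{0,\dots,M-1\}$. If $x_{m,q}$ is the reflectivity in range bin $m$ and Doppler bin $q$, the echo is
$$y_t=\sum_{q=0}^{N-1}\sum_{m=0}^{M-1}x_{m,q}\,e\Big(\frac{mc_t}{M}+\frac{q\epsilon_tt}{N}\Big),\qquad \epsilon_t=1+\frac{c_t\Delta f}{f_0}.\tag{1}$$
The *narrowband model* sets $\epsilon_t=1$. Each slot is kept independently with probability $n/N$, and the kept echoes form $y=\Theta x$.

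Clutter occupies a set $\mathcal S$ of $K$ consecutive Doppler bins. We say that it has *random phases* if the entries $x_{m,q}$, $q\in\mathcal S$, have arbitrary fixed nonzero moduli and independent uniform phases, independent of $\Theta$. By conditioning, this includes Rayleigh clutter.

All limits are taken in the regime
$$K\to\infty,\qquad \log M=o(K),\qquad p:=\frac{n}{MN}\to\delta\in[0,1),\qquad \frac{MK}{n}\to\beta\in(0,1).\tag{2}$$
We call $\beta$ the *load*. A radar with fixed $M\ge2$ that keeps every pulse has $\delta=1/M$.

Our results also hold when exactly $n$ random slots are kept, as in [1]. Such a set lies w.h.p. between independently sampled sets with mean sizes $n-n^{2/3}$ and $\min(N,n+n^{2/3})$, and everything we study is monotone in the set of rows.

### B. Signal Model in Matrix Form

Let $\Omega_c$ be the set of kept slots that use carrier $c$. It contains each slot independently with probability $p$. Apply the unitary transform
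$$[\hat x_c]_q=M^{-1/2}\sum_m e(mc/M)\,x_{m,q}.$$
In the narrowband model, (1) becomes
$$y|_{\Omega_c}=\sqrt M\,\Phi_c\hat x_c,\qquad [\Phi_c]_{t,q}=e(qt/N),\qquad \Phi_c\Phi_c^H=NI.\tag{3}$$
For any bandwidth, $y|_{\Omega_c}$ depends only on $\hat x_c$, and (3) remains exact for $c=0$.

Let $\Theta_{\mathcal S}$ and $A_c$ consist of the columns of $\Theta$ and $\Phi_c$ with $q\in\mathcal S$. Shifting $\mathcal S$ multiplies the rows of $A_c$ by phases, so we take $\mathcal S=\{0,\dots,K-1\}$ when studying $A_c$. Put $\sigma_c=\min_{\|u\|_2=1}\|A_cu\|_2$. In the narrowband model, the smallest singular value of $\Theta_{\mathcal S}$ and the *noise gain* are
$$\sigma=\sqrt M\min_c\sigma_c,\qquad \Gamma=\operatorname{tr}(\Theta_{\mathcal S}^H\Theta_{\mathcal S})^{-1}=\frac1M\sum_c\operatorname{tr}(A_c^HA_c)^{-1}.\tag{4}$$
Thus $\Gamma$ is the total mean squared error of least squares in unit white noise when $\mathcal S$ is known. For a standard complex Gaussian matrix it tends to $\beta/(1-\beta)$ at every load.

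## III. Preliminaries

### A. Sparse Recovery and the Gaussian Curves

Let $x_q\in\mathbb C^M$ be the range profile in Doppler bin $q$. For a weight $\kappa\ge1$, consider
$$\min_{x'}\ \sum_{q\in\mathcal S}\|x'_q\|+\kappa\sum_{q\notin\mathcal S}\|x'_q\|\quad\text{s.t.}\quad\Theta x'=y.\tag{5}$$
The norm is $\ell_1$ for *standard* recovery and $\ell_2$ for *block* recovery. The programs of [1] have $\kappa=1$. Recovery succeeds if $x$ is the unique minimizer.

For $\kappa=1$, the numbers of pulses predicted in [1] for block and standard recovery are
$$\begin{aligned}N_b&=\tfrac12\inf_{\tau\ge0}\big\{K(2M+\tau^2)+(N-K)\,\mathbb E(\chi_{2M}-\tau)_+^2\big\},\\ N_s&=\tfrac M2\inf_{\tau\ge0}\big\{K(2+\tau^2)+(N-K)\,\mathbb E(\chi_{2}-\tau)_+^2\big\},\end{aligned}\tag{6}$$
where $\chi_k$ is a chi variable with $k$ degrees of freedom.

### B. Band-Limited Interpolation

Let $\mathcal P_k$ be the span of the functions $e(qx/N)$, $0\le q<k$, on the circle $\mathbb R/N\mathbb Z$. For a set $\Omega$ of slots, write $\|f\|_\Omega=\max_{t\in\Omega}|f(t)|$ and
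$$\Lambda_k(x)=\sup\{|f(x)|:\ f\in\mathcal P_k,\ \|f\|_\Omega\le1\}.$$
If this is finite, the Hahn–Banach theorem gives weights $\eta_{x,t}$ with
$$f(x)=\sum_{t\in\Omega}\eta_{x,t}f(t)\quad(f\in\mathcal P_k),\qquad \sum_t|\eta_{x,t}|=\Lambda_k(x).\tag{7}$$

We also use the kernel $D_d(x)=d^{-1}\sum_{q<d}e(qx/N)$. It satisfies $D_d(0)=1$, and $|D_d(x)|\le\min\{1,N/(2d|x|)\}$ for $|x|\le N/2$.

## IV. Phase Transition of the Noise Gain

Define $G(x)=\operatorname{arcosh}(1/|x|)$ for $|x|<1$, with $G(0)=\infty$, and $G(x)=0$ elsewhere. Then $\int G=\pi$. Let
$$F_\delta(s)=-\frac1\delta\log(1-\delta+\delta e^{-s}),\qquad F_0(s)=1-e^{-s},$$
and
$$\beta_\theta(\delta)=\frac1{\pi\theta}\int_{-1}^1F_\delta(\theta G(x))\,dx,\qquad\theta>0.\tag{8}$$

The function $F_\delta$ is bounded, increasing and strictly concave on $[0,\infty)$, with $F_\delta(0)=0$ and $F_\delta'(0)=1$. Hence $\beta_\theta(\delta)$ is jointly continuous, and it decreases strictly from $1$ to $0$ as $\theta$ grows. Let $\theta_*$ be the unique solution of $\beta_{\theta_*}(\delta)=\beta$.

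**Proposition 1.** *In the narrowband model under (2), w.h.p.*
$$\sigma^2=n^{1-2/\theta_*+o(1)}.$$

*Proof.* See Appendix A for the upper bound, and Appendices B and C for the lower bound. ∎

The exponent changes sign at $\theta_*=2$, where (8) has a closed form. With $x=\sin\phi$ we have $e^{-2G(x)}=(1-\cos\phi)/(1+\cos\phi)$. Therefore $\pi\delta\beta_2(\delta)=I(1)-I(1-2\delta)$, where integration by parts gives
$$I(a):=\int_0^{\pi/2}\cos\phi\,\log(1+a\cos\phi)\,d\phi=\frac{\pi/2-\sqrt{1-a^2}\arccos a}{a}-1.$$
It follows that
$$\beta_2(\delta)=\frac1{1-2\delta}\left(\frac4\pi\sqrt{\frac{1-\delta}{\delta}}\arcsin\sqrt\delta-1\right),\tag{9}$$
with limiting values $\beta_2(0)=4/\pi-1$ and $\beta_2(1/2)=1-2/\pi$.

**Proposition 2.** *In the narrowband model under (2):*

*i) if $\beta<\beta_2(\delta)$, then $\Gamma$ is bounded in probability;*

*ii) if $\beta>\beta_2(\delta)$, then $\theta_*<2$ and w.h.p. $\Gamma=n^{2/\theta_*-1+o(1)}$.*

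*Proof.* See Appendix C. ∎

Take $M=1$ and keep exactly $n$ slots. For fixed $n$ and $K$, the nodes $t/N$ converge in law to independent uniform points as $N\to\infty$. Since (2) allows $N$ to grow arbitrarily fast, both propositions hold with $\delta=0$ for $n\times K$ random Vandermonde matrices. The critical ratio estimated in [12] is therefore $4/\pi-1$.

## V. Phase Transition in Sparse Recovery of Clutter

### A. A Lower Bound on the Number of Pulses

The curve (9) also limits convex recovery from exact data.

**Proposition 3.** *Assume (2), $\beta>\beta_2(\delta)$ and $1\le\kappa\le n^{o(1)}$. Suppose that the model is narrowband, or that $M=K^{o(1)}$ and $\Delta f/f_0$ is arbitrary. Let the clutter have random phases, and let the scene be arbitrary outside $\mathcal S$. Then w.h.p. $x$ is not a minimizer of (5), for either standard or block recovery.*

*Proof.* See Appendix D. ∎

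### B. Attaining the Bound

**Proposition 4.** *Assume the narrowband model, (2), $\beta<\beta_2(\delta)$ and $\kappa/\sqrt{\log N}\to\infty$. Let the clutter have random phases, and let the scene vanish outside $\mathcal S$. Then w.h.p. both standard and block recovery succeed.*

*Proof.* See Appendix E. ∎

If $N$ is at most polynomial in $n$, the weight $\kappa=\log N$ is allowed in both propositions. For this weight, (9) is the exact phase transition of both programs on narrowband clutter.

### C. Discussion

The curves (6) are homogeneous in $(K,N)$, so we can compare them with (9) as $N$ grows. The table lists pulses per unknown, $n/(MK)$, when all pulses are kept. The entries for $N_b$ and $N_s$ at $M=4$ come from the values $K=14.7$ and $K=11.1$ reported in [1] for $N=128$.

| | $M=4$ | $M\to\infty$ |
|---|---|---|
| Gaussian curve, block recovery | $2.18$ | $2$ |
| Gaussian curve, standard recovery | $2.88$ | unbounded |
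| Necessary for clutter (Proposition 3) | $\frac32+\sqrt3\approx3.23$ | $\frac{\pi}{4-\pi}\approx3.66$ |

Consider $M=4$ and $\Delta f/f_0=0.02$, as in [1], and a clutter band with $K=0.08N$. Both Gaussian curves predict success. Yet both programs fail w.h.p., because $0.08$ exceeds $\beta_2(1/4)/4=1/\sqrt3-1/2\approx0.0774$. For large $M$, block recovery needs at least about $1.83$ times the predicted number of pulses. For standard recovery, our bound exceeds $N_s$ only when $M$ is small.

The cause is a short stretch of time in which one carrier is used unusually rarely. Completely empty stretches do not give the right answer: for $\delta=0$ they would yield the constant $\pi$. The stretches that set the threshold are only partly depleted, with the odds of using a slot reduced by the profile $e^{-2G}$. This loss is a cost of independent hopping. With the stepped code $c_t=t\bmod M$, where $M$ divides $N=n$, the narrowband clutter columns are orthogonal for every $K\le N/M$.

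These results are asymptotic. The exponent $2/\theta_*-1$ is small near the curve, so the transition may be gradual for short pulse trains.

## VI. Conclusion

For narrowband FAR with independent hopping and a band of clutter, we found the exact asymptotic threshold for bounded noise gain. The same curve is a lower bound for standard and block sparse recovery of clutter with random phases, and weighted programs attain it. Hence the Gaussian curves of [1] cannot be made into guarantees that hold for every placement of the occupied Doppler bins. We have not determined the exact threshold of the unweighted programs, which may need still more pulses.

## Appendix A: Upper Bound in Proposition 1

**Lemma 1.** *There is an absolute constant $C$ such that, for every $\Omega$, $k\ge1$ and $b>0$,*
$$\log\Lambda_k(0)\ge(k-1)\operatorname{arsinh}b-\sum_{t\in\Omega}G\big(b^{-1}\tan(\pi t/N)\big)-C.$$

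*Proof.* We may assume $0\notin\Omega$ and $\Lambda:=\Lambda_k(0)<\infty$. Take the weights $\eta_t=\eta_{0,t}$ from (7). Put $\xi_t=b\cot(\pi t/N)$, so that $e(t/N)-1=2jb/(\xi_t-jb)$. Applying (7) to $(e(x/N)-1)^l$ gives
$$\sum_t\eta_t=1,\qquad\sum_t\eta_t(\xi_t-jb)^{-l}=0\quad(1\le l<k).$$
Thus $H(\xi)=\sum_t\eta_t/(\xi-\xi_t)$ vanishes to order at least $k-1$ at $jb$.

The rational function $w^{-1}H((w+w^{-1})/2)$ equals $2$ at $w=0$. In the unit disc, it has a zero of order at least $k-1$ at a point with $\log(1/|w|)=\operatorname{arsinh}b$. Its poles in the open disc are simple and come from the $\xi_t$ with $|\xi_t|>1$. They satisfy $\log(1/|w|)=G(1/\xi_t)$. Jensen's formula gives
$$(k-1)\operatorname{arsinh}b-\sum_tG(1/\xi_t)\le\frac1{2\pi}\int_0^{2\pi}\log|H(\cos\phi)|\,d\phi.$$

Boole's identity (see [15]) states that, for $a_t\ge0$, the set of real $\xi$ with $|\sum_t a_t/(\xi-\xi_t)|>v$ has length $2\sum_t a_t/v$. Splitting $\eta$ into four nonnegative parts shows that $\{\xi\in\mathbb R:|H(\xi)|>v\Lambda\}$ has length at most $32/v$. The angles $\phi$ whose cosine lies in this set have measure at most $Cv^{-1/2}$. Hence the right side above is at most $\log\Lambda+C$. ∎

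We now find a window in which the sum in Lemma 1 is small. Write $\theta=\theta_*$ and $\Psi(s)=\int F_\delta(sG(x))\,dx$. Then $\Psi(\theta)=\pi\theta\beta$, and strict concavity gives $r:=\pi\beta-\Psi'(\theta)>0$. Fix a small $\varepsilon>0$ and set
$$\ell=\frac{\log n}{\theta(r+2\varepsilon)},\qquad a=\frac\ell p,\qquad b=\frac{\pi a}N.$$
By (2), $a\to\infty$ and $b\to0$. For a carrier $c$ and a slot $t_0$, let
$$T=\sum_{t\in\Omega_c}G\big(b^{-1}\tan(\pi(t-t_0)/N)\big).$$
This depends only on the slots within distance $a$ of $t_0$.

Independence and convergence of Riemann sums give $\ell^{-1}\log\mathbb Ee^{-sT}\to-\Psi(s)$ for every $s>0$. Since $\Psi$ is differentiable, Chernoff's bound shows that $T/\ell\to\Psi'(\theta)$ in probability under the law tilted by $e^{-\theta T}$. Undoing the tilt,
$$\mathbb P\{T\le(\Psi'(\theta)+\varepsilon)\ell\}\ge(1-o(1))\,e^{\theta(\Psi'(\theta)-\varepsilon)\ell}\,\mathbb Ee^{-\theta T}=e^{-\theta(r+\varepsilon+o(1))\ell}.\tag{10}$$
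The last quantity is at least $n^{-1+\gamma}$ for some fixed $\gamma>0$.

Over all carriers, we can choose on the order of $MN/a=n/\ell$ windows that involve disjoint sets of the indicators $1\{t\in\Omega_c\}$. These indicators are independent across $t$, and at most one equals $1$ for each $t$. They are therefore negatively associated [16]. In particular, the probability that several increasing events on disjoint sets of indicators all occur is at most the product of their probabilities. The complement of the event in (10) is increasing, so w.h.p. that event occurs for some $(c,t_0)$.

Put $d=\lfloor\varepsilon K\rfloor$ and $k=K-d$. Then $(k-1)\operatorname{arsinh}b=(1-\varepsilon+o(1))\pi\beta\ell$. Lemma 1, centered at $t_0$, gives $f\in\mathcal P_k$ with
$$\|f\|_{\Omega_c}\le1,\qquad|f(t_0)|\ge e^{(r-5\varepsilon)\ell}.$$
Let $u$ be the coefficient vector of $f\,D_d(\cdot-t_0)\in\mathcal P_K$. By Cauchy–Schwarz, $\|u\|_2^2\ge|f(t_0)|^2/K$.

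Divide the circle into $K$ equal arcs. The number of slots of one carrier in one arc is binomial with bounded mean, so w.h.p. all $MK$ of these counts are at most $\log n$. Then
$$\|A_cu\|_2^2\le\sum_{t\in\Omega_c}|D_d(t-t_0)|^2\le C\log n.$$
Hence $\sigma^2\le CMK(\log n)\,e^{-2(r-5\varepsilon)\ell}$. Letting $\varepsilon\to0$ proves that $\sigma^2\le n^{1-2/\theta_*+o(1)}$ w.h.p.

## Appendix B: A Tail Bound for Random Sampling

We must show that no pattern of missing samples is worse than the one in Appendix A. The first lemma compares an arbitrary union of arcs with a single centered interval. For the standard facts on Green functions, see [17].

**Lemma 2.** *Let $E$ be a nonempty union of at most $L$ nondegenerate closed arcs of the unit circle, with $1\notin E$. Let $g$ be the Green function of the complement of $E$ in the Riemann sphere, with pole at $1$ and extended by zero on $E$. Let $\psi:[0,\infty]\to[0,\infty)$ be continuous, increasing and concave, with $\psi(0)=0$. For $0<\nu\le1$ and $s=\nu g(0)$,*
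$$\int_0^1\psi\big(\nu g(e(x))\big)\,dx\ge\frac{s}{\pi\cosh^2s}\int_{-1}^1\psi(G(x))\,dx.$$
*The total variation of $\psi(\nu g)$ on the circle is at most $2L\psi(\infty)$.*

*Proof.* The map $\xi=j(1+z)/(1-z)$ sends the disc to the upper half-plane and $E$ to a finite union of compact intervals. If $\mu$ is the equilibrium probability measure of these intervals, then $g=\Re\Xi$, where
$$\Xi=\int\log(\xi-x)\,d\mu(x)+\text{a real constant}.$$
In particular, $g$ is concave in $\xi$ on each bounded gap and monotone on each unbounded gap. This proves the bound on the variation. The formula also shows that $\nu\Xi$ maps the disc into the half-strip $\{s+j\phi:\ s>0,\ 0<\phi<\pi\}$.

Let $h(s,\phi)$ be the bounded harmonic function on the half-strip with boundary values $\psi(s)$. Since $\psi(s)$ is superharmonic, $h(s,\phi)\le\psi(s)$.

We claim that $h(s,\phi_0)\ge h(s,\pi/2)$ for all $\phi_0$. By symmetry assume $\phi_0<\pi/2$, and put $\phi_1=(\phi_0+\pi/2)/2$. On $0<\phi<\phi_1$, the function $h(s,\phi)-h(s,2\phi_1-\phi)$ is bounded and harmonic. It vanishes for $s=0$ and for $\phi=\phi_1$. For $\phi=0$ it equals $\psi(s)-h(s,2\phi_1)\ge0$. The maximum principle proves the claim.

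In the disc, $\psi(\nu g)$ dominates the harmonic function $h\circ(\nu\Xi)$. Average over circles centered at $0$ and let the radius tend to $1$. The mean of $\psi(\nu g)$ on the unit circle is then at least $h(\nu\Xi(0))$, which is at least $h(s,\pi/2)$ for $s=\nu g(0)$.

Finally, $-1/\cosh$ maps the half-strip onto the upper half-plane. It sends $s+j\pi/2$ to $j/\sinh s$ and turns the boundary data into $\psi(G(x))$. Poisson's formula gives
$$h(s,\pi/2)=\frac1\pi\int_{-1}^1\frac{\sinh s}{1+x^2\sinh^2s}\,\psi(G(x))\,dx,$$
and the fraction is at least $s/\cosh^2s$. ∎

**Lemma 3.** *Fix $\delta\in(0,1)$, $\theta>0$, $\alpha\in(0,1]$ and $0<\rho<\delta\beta_\theta(\delta)$. There are constants $A,R_0$ with the following property. Let $R\ge R_0$, and let $J$ contain each integer $|i|\le AR$ independently with probability at least $\delta$. Then, with probability at least $1-e^{-\theta R}$,*
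$$\max_{i\in J}|f(\tau_i)|>e^{-R}$$
*holds simultaneously for:*

- *all real points $(\tau_i)_{i\in J}$ with $|\tau_i-i|\le1$ and mutual distances at least $\alpha$;*
- *all finite sums $f$ of exponentials $e(\lambda x)$, with the $\lambda$ in an interval of length $\rho$, such that $\sup_{\mathbb R}|f|=|f(0)|=1$.*

*Proof.* The hypothesis persists if $\theta$ is slightly increased. It therefore suffices to bound the failure probability by $\exp(-\theta R+C\sqrt R\log R)$.

Define $\varepsilon>0$ by $\delta\beta_\theta(\delta)=\rho+4\varepsilon$. Choose $s_0>0$ with $(\rho+4\varepsilon)/\cosh^2s_0\ge\rho+3\varepsilon$. Set
$$A=\max\{3/\varepsilon,\ \theta/\varepsilon^2,\ 1/(\varepsilon s_0)\},\qquad W=\lceil AR\rceil,\qquad k=\lfloor(\rho+\varepsilon)W\rfloor+1.$$
For large $R$ we have $k\le(\rho+2\varepsilon)W$. Suppose that some $f$ and $(\tau_i)$ violate the conclusion.

*1) Reduction to a polynomial.* Let $r=\lceil R\rceil+2$ and
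$$\chi(x)=\Big(\frac{\sin(\pi\varepsilon x/r)}{\pi\varepsilon x/r}\Big)^r.$$
Its spectrum lies in $[-\varepsilon/2,\varepsilon/2]$. Since $W\ge2r/\varepsilon$, for $|x|\le W/2$ we have
$$\sum_{l\ne0}|\chi(x+lW)|\le2\sum_{l\ge1}(\pi(2l-1))^{-r}\le e^{-R}.$$
The $W$-periodization of $f\chi$ has its Fourier coefficients on at most $k$ consecutive integers. Its modulus is therefore $|P(e(x/W))|$ for a polynomial $P$ of degree less than $k$.

Let $\mathcal I=\{i:2\le|i|\le W/2-2\}$ and $\mathcal Z=\{e(\tau_i/W):i\in J\cap\mathcal I\}$. Then
$$|P(1)|\ge1/2,\qquad|P|\le2e^{-R}\ \text{ on }\mathcal Z.$$
As $\delta\ge\rho+4\varepsilon$, Hoeffding's inequality gives $\mathbb P\{|J\cap\mathcal I|\le k\}\le e^{-2\varepsilon^2W}\le e^{-\theta R}$. We may thus assume $|\mathcal Z|>k$.

*2) Fekete points.* Choose a $k$-point set $X\subset\mathcal Z$ that maximizes the product of its mutual distances. Put $\omega(z)=\prod_{\zeta\in X}(z-\zeta)$ and $\omega_*=\min_{\zeta\in X}|\omega'(\zeta)|$. Exchanging one point of $X$ for a point $z\in\mathcal Z\setminus X$ cannot increase the product. Hence $|\omega(z)|\le2\omega_*$ on $\mathcal Z\setminus X$.

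Divide the unit circle into $L=\lceil\sqrt W\rceil$ equal closed arcs, and let $E$ be the union of those that meet $\mathcal Z\setminus X$. If $z'$ lies in the same arc as $z\in\mathcal Z\setminus X$, the separation of the points gives
$$\log\frac{|\omega(z')|}{|\omega(z)|}\le\sum_{\zeta\in X}\frac{|z'-z|}{|z-\zeta|}\le\frac{CW\log W}{L}.$$
So $\max_E\log(|\omega|/\omega_*)\le C\sqrt W\log W$.

On the other hand, $|1-\zeta|\ge4/W$ on $X$. Lagrange interpolation of $P$ on $X$ gives
$$\frac12\le2e^{-R}\cdot\frac{kW}4\cdot\frac{|\omega(1)|}{\omega_*}.$$
Combining the two estimates,
$$\log|\omega(1)|-\max_E\log|\omega|\ge R':=R-C\sqrt W\log W>0.\tag{11}$$
In particular, $1\notin E$.

*3) Passing to a Green function.* Let $g(z,\zeta)$ be the Green function of the complement of $E$, and write $g(z)=g(z,1)$. The function
$$\log|\omega(z)|+\sum_{\zeta\in X\setminus E}g(z,\zeta)-k\,g(z,\infty)$$
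is harmonic off $E$, including at infinity. It is therefore at most $\max_E\log|\omega|$. Evaluate it at $z=1$. We use the symmetry of the Green function, the reflection identity $g(\infty)=g(0)$, and the fact that $g=0$ on $E\supset\mathcal Z\setminus X$. By (11),
$$k\,g(0)-\sum_{i\in J\cap\mathcal I}g_i\ge R',\qquad g_i:=\min_{|x-i|\le1}g(e(x/W)).\tag{12}$$
This inequality involves only $J$ and $E$, and there are at most $2^L$ choices of $E$.

*4) The probability for a fixed $E$.* Put $\nu=\min\{1,s_0/g(0)\}$, $s=\nu g(0)\le s_0$ and $\psi(x)=\delta F_\delta(\theta x)$. The variation bound of Lemma 2 lets us replace the sum below by an integral, with error at most $CL$. The integral bound of that lemma and (8) then give
$$\sum_{i\in\mathcal I}\psi(\nu g_i)\ge\frac{Ws}{\cosh^2s}\,\theta\delta\beta_\theta(\delta)-CL\ge\theta sW(\rho+3\varepsilon)-CL.$$
By Chernoff's bound with parameter $\theta\nu$, the probability of (12) is at most
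$$\exp\Big(-\theta\nu R'+\theta ks-\sum_{i\in\mathcal I}\psi(\nu g_i)\Big)\le\exp(-\theta\nu R'-\theta\varepsilon sW+CL).$$
If $\nu=1$, this is at most $e^{-\theta R'+CL}$. If $\nu<1$, then $s=s_0$ and $\varepsilon s_0W\ge R$, so the same bound holds. A union bound over $E$ completes the proof. ∎

## Appendix C: Lower Bound in Proposition 1 and Proof of Proposition 2

Fix $\theta<\theta_*$, so that $\beta<\beta_\theta(\delta)$.

*1) Cells.* Divide the circle into $N'$ cells of length $h=N/N'$. Call cell $i$ occupied for carrier $c$ if $\Omega_c$ meets $[ih,(i+1-\alpha)h]$. For each carrier, the cells are occupied independently. We choose $N'$ and $\alpha$ as follows.

- If $\delta>0$, take $N'=N$ and $\alpha=1/2$. The occupation probability tends to $\delta$, and $K/N'\to\beta\delta$.
- If $\delta=0$, take a small fixed $\alpha$ and $N'=\lceil pN/\alpha\rceil$. The occupation probability tends to $1-e^{-\alpha(1-\alpha)}$, and $K/N'\to\beta\alpha$.

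In both cases $N'$ has the order of $K$. By continuity of (8), there are constants $\delta',\varepsilon>0$ and $\rho<\delta'\beta_\theta(\delta')$ with two properties for large $n$. Each cell is occupied with probability at least $\delta'$, and $K+2d\le\rho N'$ for $d=\lfloor\varepsilon N'\rfloor$.

Let $Y_{c,i}$ be the supremum of $\sup|f|/\|f\|_{\Omega_c}$ over nonzero $f\in\mathcal P_{K+2d}$ whose modulus attains its maximum in $[ih,(i+1)h]$. Move the maximum to $0$, rescale by $h$, and select one sample from each occupied interval. Lemma 3 gives
$$\mathbb P\{Y_{c,i}>e^R\}\le e^{-\theta R},\qquad R_0\le R\le(N'-1)/(2A).\tag{13}$$
Put $\bar Y=(n\log n)^{1/\theta}$. Since $\log n=o(K)$ and $MN'\le Cn$, a union bound shows that w.h.p. every $Y_{c,i}$ is at most $\bar Y$. We work on this event.

*2) Smallest singular value.* Let $f\in\mathcal P_K$ have coefficient vector $u$. Applying the bound $\bar Y$ to $f\,D_d(\cdot-x)$ gives
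$$|f(x)|^2\le\bar Y^2\sum_{t\in\Omega_c}|f(t)|^2|D_d(t-x)|^2.$$
Averaging over $x\in\{0,\dots,N-1\}$ yields $\|u\|_2^2\le\bar Y^2\|A_cu\|_2^2/d$. Thus $\sigma^2\ge Md/\bar Y^2$. Letting $\theta\uparrow\theta_*$ completes the proof of Proposition 1.

*3) Left inverses.* Write $\Lambda^c$ for $\Lambda_K$ with $\Omega=\Omega_c$. Let $f\in\mathcal P_K$ be nonzero with $\|f\|_{\Omega_c}\le1$, and fix $x$. Suppose that $f_1=f\,D_d(\cdot-x)$ has its largest modulus at a point $x_0$ in cell $i$. Then $f_2=f_1D_d(\cdot-x_0)$ also has its largest modulus at $x_0$, and $|f_2(x_0)|\ge|f(x)|$. The decay of the two kernels gives
$$\|f_2\|_{\Omega_c}\le\frac{C}{1+\operatorname{dist}(x,x_0)/h}.$$
Consequently $\Lambda^c(x)\le C\max_iY_{c,i}/(1+\operatorname{dist}(x,ih)/h)$, and
$$V_c:=\frac1N\sum_{x=0}^{N-1}\Lambda^c(x)^2\le\frac C{N'}\sum_iY_{c,i}^2.\tag{14}$$

Using the weights (7), define a matrix $B_c$ by
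$$[B_cz]_q=\frac1N\sum_{x=0}^{N-1}e(-qx/N)\sum_{t\in\Omega_c}\eta_{x,t}z_t,\qquad q\in\mathcal S.$$
By (7) and Bessel's inequality,
$$B_cA_c=I,\qquad\|B_cz\|_2^2\le V_c\|z\|_\infty^2.\tag{15}$$
Averaging over sign vectors $z$ shows that the squared Frobenius norm of $B_c$ is at most $V_c$. The pseudoinverse has the least Frobenius norm among left inverses, so
$$\Gamma\le V:=\frac1M\sum_cV_c.$$

*4) Noise gain.* If $\theta_*>2$, choose $\theta\in(2,\theta_*)$. Then (13) gives $\mathbb E\min(Y_{c,i},\bar Y)^2\le C$. By (14) and Markov's inequality, $V$ is bounded in probability. This proves i).

If $\theta_*<2$, then (13) gives $\mathbb E\min(Y_{c,i},\bar Y)^2\le C\bar Y^{2-\theta}$. Letting $\theta\uparrow\theta_*$, we obtain $\Gamma\le n^{2/\theta_*-1+o(1)}$ w.h.p. The matching lower bound follows from $\Gamma\ge\sigma^{-2}$. This proves ii).

## Appendix D: Proof of Proposition 3

Let $Z=\sum_l a_l\zeta_l$, where the $\zeta_l$ are independent and uniform on the unit circle and $\sum_l|a_l|^2=1$. For $0<\varepsilon<1$,
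$$\mathbb P\{|Z|\le\varepsilon\}\le C\sqrt\varepsilon.\tag{16}$$
If some $|a_l|\ge\sqrt\varepsilon$, this follows by conditioning on the other terms. Otherwise it follows from the Berry–Esseen theorem applied to $\Re Z$.

In the narrowband model, let $c$ minimize $\sigma_c$. For general bandwidth, let $c=0$. The matrix $A_0$ is distributed as the clutter matrix of a one-carrier narrowband radar with the same $\delta$ and $\beta$, so $\sigma_0^2=K^{1-2/\theta_*+o(1)}$ w.h.p. Since $\theta_*<2$, in both cases Proposition 1 gives
$$\kappa\sqrt M\,\sigma_c\to0\quad\text{in probability}.\tag{17}$$

Condition on $\Theta$. Choose a unit vector $u$ with $\|A_cu\|_2=\sigma_c$, and extend it by zero outside $\mathcal S$. Put $v=\Phi_c^H\Phi_cu/N$. By (3),
$$\Phi_c(u-v)=0,\qquad\|v\|_1\le\sqrt N\|v\|_2=\sigma_c.$$
Define $h^u_{m,q}=M^{-1/2}e(-mc/M)u_q$, and define $h^v$ in the same way. Then $h^u-h^v\in\ker\Theta$. We move from $x$ in the direction $\zeta(h^u-h^v)$, where $|\zeta|=1$.

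For standard recovery, the derivative of the objective along $\zeta h^u$ is $\Re(\zeta Z)$, where
$$Z=\sum_{q\in\mathcal S}\sum_m\frac{\overline{x_{m,q}}}{|x_{m,q}|}\,h^u_{m,q}.$$
The weighted norm of $h^v$ is at most $\kappa\sqrt M\sigma_c$.

For block recovery, the derivative along $\zeta h^u$ is $M^{-1/2}\Re(\zeta Z)$, where now
$$Z=\sqrt M\sum_{q\in\mathcal S}\sum_m\frac{\overline{x_{m,q}}}{\|x_q\|_2}\,h^u_{m,q}.$$
The weighted norm of $h^v$ is at most $\kappa\sigma_c$.

In both cases $Z$ has the form required in (16). By the triangle inequality, a suitable $\zeta$ strictly decreases the objective whenever $|Z|>\kappa\sqrt M\sigma_c$. By (16) and (17), this happens w.h.p.

## Appendix E: Proof of Proposition 4

By Appendix C, w.h.p. the matrices $B_c$ of (15) exist, and $V$ is bounded in probability. Condition on $\Theta$. For $q\in\mathcal S$, put $s_{m,q}=x_{m,q}/|x_{m,q}|$ in the standard case and $s_{m,q}=x_{m,q}/\|x_q\|_2$ in the block case. Let $\phi_{c,q}$ be column $q$ of $\Phi_c$, so that $\|B_c\phi_{c,q}\|_2^2\le V_c$.

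Take a nonzero $h\in\ker\Theta$. Then
$$\hat h_c|_{\mathcal S}=-\sum_{q\notin\mathcal S}B_c\phi_{c,q}[\hat h_c]_q.$$
In particular, $h$ does not vanish outside $\mathcal S$. It also follows that
$$s^Hh_{\mathcal S}=-\sum_{q\notin\mathcal S}\sum_ca_{c,q}[\hat h_c]_q=-\sum_{q\notin\mathcal S}\sum_mb_{m,q}h_{m,q},$$
where
$$a_{c,q}=\hat s_c^HB_c\phi_{c,q},\qquad b_{m,q}=M^{-1/2}\sum_ce(mc/M)\,a_{c,q}.$$

These coefficients do not depend on $h$, and each is a linear combination of independent uniform phases. In the block case $\mathbb E|a_{c,q}|^2\le V_c/M$. In the standard case $\mathbb E|b_{m,q}|^2\le V$.

For any such combination $Z$, Hoeffding's inequality gives $\mathbb P\{|Z|^2>4\lambda\,\mathbb E|Z|^2\}\le4e^{-\lambda}$. Take $\lambda=3\log N$ and a union bound over $MN\le N^2$ coefficients. Then w.h.p. $\max_q\sum_c|a_{c,q}|^2\le12V\log N$ in the block case, and $\max_{m,q}|b_{m,q}|^2\le12V\log N$ in the standard case.

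By convexity, replacing $x$ with $x+h$ increases the objective of (5) by at least
$$\Re(s^Hh_{\mathcal S})+\kappa\sum_{q\notin\mathcal S}\|h_q\|\ \ge\ \big(\kappa-\sqrt{12V\log N}\big)\sum_{q\notin\mathcal S}\|h_q\|.$$
W.h.p. this is positive for all nonzero $h\in\ker\Theta$, which completes the proof.
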